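\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\wC}{\mathrm{wC}}
\newcommand{\wMM}{\mathrm{wMM}}
\newcommand{\law}{\operatorname{law}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\allowdisplaybreaks

\title[The size of the domain for weak centroids]{The size of the domain in the weak centroid problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 60E15, 52A40}
\keywords{Weak optimal transport, Weak centroid, Convex order, Multi-marginal optimal transport, Trace inequality}

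\begin{document}

\begin{abstract}
Krannich's multi-marginal formulation of the weak centroid problem can fail on a compact domain. We determine how large the domain has to be. For $N$ measures on the unit ball of $\RR^d$, of which $M\geq1$ enter as lower bounds in convex order, and any exponent $p\in(1,\infty)$, a ball of radius $C_p\sqrt{\min\{M,d\}}$ always suffices, and no radius below $\sqrt{\min\{M,d\}}$ does. For $d\geq3$ and arbitrarily many measures with equal means and $M=N$, the critical radius is exactly $R_d=\sqrt\pi\,\Gamma(\frac{d+1}{2})/\Gamma(\frac d2)$. The reason is that, for $d\geq 3$, every probability measure on the unit ball is dominated in convex order by the uniform measure on the sphere of radius $R_d$ about its mean.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{From weak centroids to upper bounds in convex order}
Fix $p\in(1,\infty)$. For compactly supported probability measures $\mu,\nu$ on $\RR^d$, the \textit{weak transport cost of barycentric type} of Gozlan, Roberto, Samson and Tetali \cite{GRST} is
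\begin{gather*}
\TT_p(\nu|\mu)\coloneqq\min_{X\sim\mu,\ Z\sim\nu}\EE\big|X-\EE[Z|X]\big|^p;
\end{gather*}
see \cite{BBP} for attainment. We write $\mu\cx\nu$ if $\int f\,\dd\mu\leq\int f\,\dd\nu$ for every convex $f:\RR^d\to\RR$. By Strassen's theorem \cite{Strassen} this holds exactly when $\EE[Z|X]=X$ for some coupling. Gozlan and Juillet and Alfonsi, Corbetta and Jourdain expressed $\TT_p$ through the Wasserstein distance $W_p$:

\begin{thm}[{\cite[Prop 1.1]{GJ}, \cite[Thm 2.1, Cor 4.4]{ACJ}}]\label{projthm}
With $\eta$ ranging over the probability measures on $\RR^d$ with finite $p$-th moment,
\begin{gather*}
\TT_p(\nu|\mu)=\inf_{\eta\cx\nu}W_p^p(\mu,\eta)=\inf_{\mu\cx\eta}W_p^p(\eta,\nu).
\end{gather*}
\end{thm}

Krannich \cite{Krannich} used $\TT_p$ to define an analog of the Wasserstein barycenter of Agueh and Carlier \cite{AC}. Take a compact convex set $\Omega\subset\RR^d$, integers $N\geq2$ and $0\leq M\leq N$, measures $\mu_1,\dots,\mu_N\in\PP(\Omega)$ and positive weights $\lambda_i$ with sum one. The \textit{weak centroid problem} is
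\begin{gather}\label{wC}
\wC_\Omega\coloneqq\min_{\nu\in\PP(\Omega)}\ \sum_{i\leq M}\lambda_i\TT_p(\nu|\mu_i)+\sum_{j>M}\lambda_j\TT_p(\mu_j|\nu).
\end{gather}
Its case $M=0$, $p=2$ is due to Cazelles, Tobar and Fontbona \cite{CTF}. The associated \textit{multi-marginal problem} is
\begin{gather}\label{wMM}
\wMM_\Omega\coloneqq\min\EE\,\bar c(Y_1,\dots,Y_N),\qquad \bar c(y_1,\dots,y_N)\coloneqq\min_{z\in\RR^d}\sum_{i=1}^N\lambda_i|y_i-z|^p,
\end{gather}
where the $Y_i$ take values in $\Omega$, with $\mu_i\cx\law(Y_i)$ for $i\leq M$ and $\law(Y_j)\cx\mu_j$ for $j>M$. The unique minimizer $z=\bar T(y_1,\dots,y_N)$ lies in the convex hull of the $y_i$, so $\bar c$ does not depend on $\Omega$. Both problems have minimizers \cite[Lma 2.1, Lma 3.1]{Krannich}.

The link between them is \cite[Prop 3.2]{Krannich}, which asserts that
\begin{gather}\label{identity}
\wC_\Omega=\wMM_\Omega .
\end{gather}
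Its proof uses the second formula in Theorem \ref{projthm}. However, the measures $\eta$ in that formula may have to leave $\Omega$, and \eqref{identity} is false without a further hypothesis. Consider the measures $\mu_i=\frac12(\delta_{e_i}+\delta_{-e_i})$, $i=1,2$, on the unit disc $\Omega$. It is observed in \cite[Sec 2.1]{Krannich} that they have no common upper bound in $\PP(\Omega)$. Take $M=N=p=2$ and equal weights. Since $\pm e_i$ are extreme points of $\Omega$, every competitor in \eqref{wMM} has $Y_i\sim\mu_i$. Testing \eqref{wC} with the uniform measure on $(\pm1,\pm1)/\sqrt2$ then gives
\begin{gather*}
\wC_\Omega\leq\big(1-1/\sqrt2\big)^2<1/2=\wMM_\Omega .
\end{gather*}

We ask by how much the domain must exceed the supports of the $\mu_i$ for \eqref{identity} to hold. For centered measures on the unit ball and $M=N$, the sum of independent random variables used in \cite[Sec 2.1]{Krannich} shows that a ball of radius $N$ is enough. Our sharp answer depends on Cianchi's trace inequality. Let $B$ be the closed unit ball of $\RR^d$, let $\sigma$ be the uniform probability measure on $\partial B$, and set
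\begin{gather}\label{Rd}
\kappa_d\coloneqq\int|\theta_1|\,\dd\sigma(\theta)=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)},\qquad R_d\coloneqq\max\Big\{2,\frac1{\kappa_d}\Big\}.
\end{gather}
Thus $R_1=R_2=R_3=2$, $R_d=1/\kappa_d$ for $d\geq3$, $R_d\leq2\sqrt d$ and $R_d\sim\sqrt{\pi d/2}$.

\begin{thm}[{\cite[Thm 1.2]{Cianchi}, see also \cite[Sec 1]{CFNT}}]\label{tracethm}
Let $d\geq2$ and $u\in C^1(B)$. Then
\begin{gather*}
\int_{\partial B}\Big|u-\int u\,\dd\sigma\Big|\,\dd\mathcal H^{d-1}\leq R_d\int_B|\nabla u|\,\dd x .
\end{gather*}
\end{thm}

\subsection{Notation, contributions and plan of the paper}
From now on $\mu_1,\dots,\mu_N\in\PP(B)$, and $m_i\coloneqq\EE[\mu_i]$ denotes the mean of $\mu_i$. For $1\leq r<\infty$ we write $\wC_r$ and $\wMM_r$ for the values on $\Omega=rB$. The unconstrained value is $\wC_\infty\coloneqq\inf_r\wC_r$. We put $h(x)\coloneqq|x|^p$, and $\sigma_{m,R}$ is the uniform probability measure on the sphere with center $m$ and radius $R$.

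Section 2 compares the two problems. We always have $\wC_\infty\leq\wC_r\leq\wMM_r$. For $M=N$ and equal means, Proposition \ref{rigidprop} shows that \eqref{identity} holds if and only if the $\mu_i$ have a common upper bound in $\PP(rB)$.

Section 3 constructs such upper bounds. Theorem \ref{spherethm} states that
\begin{gather}\label{introdom}
\mu\cx\sigma_{\EE[\mu],R_d}\qquad\text{for every }\mu\in\PP(B),
\end{gather}
and that $R_d$ is optimal for every $d\geq1$.

Section 4 contains the results on the size of the domain. For $d\geq3$ and $M=N$, Theorem \ref{exactthm} gives
\begin{gather*}
\wC_r=\wMM_r\text{ for all $N$, all weights and all data with equal means}\iff r\geq R_d,
\end{gather*}
and the supremum of $\wC_r$ over these data is $(1-r/R_d)_+^p$. For $N\leq d$ centered measures the same holds with $\sqrt N$ in place of $R_d$. If $M=N$ and the means are arbitrary, the radius $R_d+1$ suffices, and a uniform measure on a sphere is then a weak centroid (Proposition \ref{meansprop}). Theorem \ref{generalthm} treats all $1\leq M\leq N$, with no condition on the means:
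\begin{gather*}
r\geq C_p\sqrt{\min\{M,d\}}\quad\Longrightarrow\quad\wC_\infty=\wC_r=\wMM_r,
\end{gather*}
while both equalities can fail whenever $1\leq r<\sqrt{\min\{M,d\}}$. The constant depends only on $p$, and in particular not on $N$ or the weights. We do not determine its best value. The a priori estimate behind this theorem is proved in the appendix.

The closest earlier work on \eqref{introdom} comes from quantum steering, where a common upper bound in convex order is called a local hidden state model; see Jen\v{c}ov\'a \cite{Jencova}. For symmetric two-point measures the constants $1/\kappa_d$ and $\sqrt N$ are known in that setting \cite{BJN,Jencova}, and our lower bounds use the same test measures. For $d=3$ and centered $\mu$, \eqref{introdom} is the theorem of Zhang and Chitambar \cite{ZC} and Renner \cite{Renner}, which settled the steering threshold of two-qubit Werner states for general measurements. Zhang \cite{Zhang} extended it to centered ellipsoids in $\RR^3$. The recent work \cite{ZhangChen} on higher-dimensional Werner states concerns sets of density matrices instead of Euclidean balls. To our knowledge \eqref{introdom} is new for $d\geq4$, as are its derivation from a trace inequality and the results on \eqref{identity}.

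\section{Basics about the dependence on the domain}
\begin{definition}
Let $(Z,X_1,\dots,X_N)$ be a random vector with $|Z|\leq r$ and $X_i\sim\mu_i$. Put
\begin{gather*}
A_i\coloneqq\EE[Z|X_i]\quad(i\leq M),\qquad U_j\coloneqq\EE[X_j|Z]\quad(j>M).
\end{gather*}
We call it an \textit{optimal configuration in $rB$} if
\begin{gather*}
\sum_{i\leq M}\lambda_i\EE\,h(X_i-A_i)+\sum_{j>M}\lambda_j\EE\,h(Z-U_j)=\wC_r .
\end{gather*}
In that case we write $A_i=a_i(X_i)$ with $a_i:B\to rB$ Borel, and set $\xi_i(x)\coloneqq\lambda_i\nabla h(x-a_i(x))$.
\end{definition}
Gluing optimal couplings along $Z$ shows that every weak centroid on $rB$ is the law of $Z$ in an optimal configuration.

\begin{lma}\label{comparelma}
Let $0\leq M\leq N$ and $1\leq r<\infty$. Then $\wC_r\leq\wMM_r$. Equality holds if some optimal configuration in $rB$ satisfies $|Z+X_i-A_i|\leq r$ almost surely for all $i\leq M$.
\end{lma}
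\begin{proof}
Let $Y=(Y_1,\dots,Y_N)$ be optimal in \eqref{wMM} and put $Z=\bar T(Y)\in rB$. By Strassen's theorem and gluing, we can add variables $X_i\sim\mu_i$ with $\EE[Y_i|X_i]=X_i$ for $i\leq M$ and $\EE[X_j|Y]=Y_j$ for $j>M$. Then $X_i-A_i=\EE[Y_i-Z|X_i]$ and $U_j-Z=\EE[Y_j-Z|Z]$. Jensen's inequality gives
\begin{equation}\label{chain}
\begin{aligned}
\wC_r&\leq\sum_{i\leq M}\lambda_i\EE\,h(X_i-A_i)+\sum_{j>M}\lambda_j\EE\,h(Z-U_j)\\
&\leq\sum_{i=1}^N\lambda_i\EE\,h(Y_i-Z)=\wMM_r .
\end{aligned}
\end{equation}
For the second claim, take $Y_i=Z+X_i-A_i$ for $i\leq M$ and $Y_j=U_j$ for $j>M$. These are admissible in \eqref{wMM}, because $\EE[Y_i|X_i]=X_i$ and $Y_j=\EE[X_j|Z]$. Their cost is at most $\sum_i\lambda_i\EE\,h(Y_i-Z)=\wC_r$.
\end{proof}
In particular, \eqref{identity} needs no enlargement when $M=0$. Next we record a first order condition.

\begin{lma}\label{firstorderlma}
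Consider an optimal configuration in $rB$. Let $\tilde Z$, $(\tilde X_i)_{i\leq M}$ and $(\tilde U_j)_{j>M}$ have any joint law with $|\tilde Z|\leq r$, $\tilde X_i\sim\mu_i$ and $\law(\tilde U_j)=\law(U_j)$. Then
\begin{multline}\label{firstorder}
\EE\Big[\sum_{j>M}\lambda_jh(Z-U_j)-\sum_{i\leq M}\xi_i(X_i)\cdot Z\Big]\\
\leq\EE\Big[\sum_{j>M}\lambda_jh(\tilde Z-\tilde U_j)-\sum_{i\leq M}\xi_i(\tilde X_i)\cdot\tilde Z\Big].
\end{multline}
\end{lma}
\begin{proof}
Write $\EE[\tilde Z|\tilde X_i]=\tilde a_i(\tilde X_i)$. Mix the two joint laws with weights $1-s$ and $s$, and test \eqref{wC} with $(1-s)\law(Z)+s\law(\tilde Z)$. For $j>M$ we use $\law(U_j)\cx\mu_j$ and the first formula in Theorem \ref{projthm}. This gives
\begin{align*}
\wC_r\leq{}&\sum_{i\leq M}\lambda_i\int h\big(x-(1-s)a_i(x)-s\tilde a_i(x)\big)\,\dd\mu_i(x)\\
&+\sum_{j>M}\lambda_j\big((1-s)\EE\,h(Z-U_j)+s\,\EE\,h(\tilde Z-\tilde U_j)\big),
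\end{align*}
with equality at $s=0$. The right derivative at $s=0$ is therefore nonnegative, which is \eqref{firstorder}.
\end{proof}

\subsection{The one-sided problem}
\begin{prop}\label{rigidprop}
Let $M=N$ and $1\leq r<\infty$. Then $\wC_\infty=\bar c(m_1,\dots,m_N)$, and $\wC_r=\wMM_r$ implies $\wC_r=\wC_\infty$. If $m_1=\dots=m_N$, the following are equivalent:
\begin{enumerate}
\item $\wC_r=\wMM_r$,
\item $\wC_r=0$,
\item there is $\nu\in\PP(rB)$ with $\mu_i\cx\nu$ for all $i$.
\end{enumerate}
\end{prop}
\begin{proof}
Jensen's inequality gives $\TT_p(\nu|\mu_i)\geq|m_i-\EE[\nu]|^p$, so $\wC_\infty\geq\bar c(m_1,\dots,m_N)$. As in \cite[Sec 2.1]{Krannich}, equality is attained by $Z=\bar T(m_1,\dots,m_N)+\sum_i(X_i-m_i)$ with independent $X_i\sim\mu_i$.

Suppose that $\wC_r=\wMM_r$ and take $Y,Z,X_i$ as in \eqref{chain}. Both inequalities there are equalities. The first shows that the configuration is optimal. By strict convexity of $h$, the second shows that $Y_i-Z=X_i-A_i$ almost surely. Since $Z=\bar T(Y)$ is an unconstrained minimizer,
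\begin{gather*}
\sum_i\xi_i(X_i)=\sum_i\lambda_i\nabla h(Y_i-Z)=0 .
\end{gather*}
Now take independent $\tilde X_i\sim\mu_i$, and put $\Xi=\sum_i\xi_i(\tilde X_i)$ and $\tilde Z=\varepsilon\Xi$. For small $\varepsilon>0$ we have $|\tilde Z|\leq r$, and \eqref{firstorder} reads $0\leq-\varepsilon\EE|\Xi|^2$. Hence $\Xi=0$, and by independence each $\xi_i$ is $\mu_i$-almost everywhere constant. As $\nabla h$ is injective, $Y_i-Z$ is constant, so $Y_i=m_i+Z-\EE[Z]$. The cost $\bar c$ is invariant under a common translation of its arguments, and therefore $\wMM_r=\bar c(m_1,\dots,m_N)=\wC_\infty$.

For equal means this proves (1)$\Rightarrow$(2). Under (2), any minimizer of \eqref{wC} satisfies (3). Under (3), the choice $Y_1=\dots=Y_N\sim\nu$ gives $\wMM_r=0$, and (1) follows from Lemma \ref{comparelma}.
\end{proof}

\begin{lma}\label{twopointlma}
Let $M=N$ and $\mu_i=\frac12(\delta_{v_i}+\delta_{-v_i})$ with unit vectors $v_i$. Put $\beta\coloneqq\max_{z\in B}\sum_i\lambda_i|v_i\cdot z|$. Then $\wC_r\geq(1-r\beta)_+^p$.
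\end{lma}
\begin{proof}
In an optimal configuration,
\begin{gather*}
\EE|X_i-A_i|\geq\EE[X_i\cdot(X_i-A_i)]=1-\EE[X_i\cdot Z]\geq1-\EE|v_i\cdot Z|.
\end{gather*}
Thus $\sum_i\lambda_i\EE|X_i-A_i|\geq1-r\beta$, and Jensen's inequality gives the claim.
\end{proof}

\section{Upper bounds in convex order}
We first pass from Theorem \ref{tracethm} to gradients of convex functions, with no loss in the constant.

\begin{lma}\label{vectorlma}
Let $d\geq2$, $\Theta\sim\sigma$, and let $\psi$ be a maximum of finitely many affine functions on $\RR^d$. Then $G\coloneqq\nabla\psi(\Theta)$ is defined almost surely, and
\begin{gather*}
\EE\big|G-\EE[G]\big|\leq R_d\,\EE[G\cdot\Theta].
\end{gather*}
\end{lma}
\begin{proof}
The function $\psi$ is locally affine outside finitely many hyperplanes, which are $\sigma$-null. The gradients of its mollifications therefore converge to $\nabla\psi$ boundedly and $\sigma$-almost everywhere. So it suffices to prove the inequality for smooth convex $\psi$.

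For a unit vector $e$, Theorem \ref{tracethm} with $u=e\cdot\nabla\psi$ gives
\begin{gather*}
\int_{\partial B}\big|e\cdot(\nabla\psi-\EE[G])\big|\,\dd\mathcal H^{d-1}\leq R_d\int_B|D^2\psi\,e|\,\dd x .
\end{gather*}
We integrate this in $e$ with respect to $\sigma$. For every vector $v$ we have $\int|e\cdot v|\,\dd\sigma(e)=\kappa_d|v|$. If $H$ is a symmetric matrix with eigenvalues $s_l\geq0$ and orthonormal eigenvectors $v_l$, then $|He|\leq\sum_ls_l|e\cdot v_l|$, and hence $\int|He|\,\dd\sigma(e)\leq\kappa_d\operatorname{tr}H$. After cancelling $\kappa_d$ we obtain
\begin{gather*}
\int_{\partial B}\big|\nabla\psi-\EE[G]\big|\,\dd\mathcal H^{d-1}\leq R_d\int_B\Delta\psi\,\dd x=R_d\int_{\partial B}\nabla\psi(\theta)\cdot\theta\,\dd\mathcal H^{d-1}(\theta).
\end{gather*}
It remains to divide by $\mathcal H^{d-1}(\partial B)$.
\end{proof}

\begin{thm}\label{spherethm}
Let $d\geq1$ and let $R_d$ be given by \eqref{Rd}. Then every $\mu\in\PP(B)$ satisfies $\mu\cx\sigma_{\EE[\mu],R_d}$. Conversely, if a probability measure $\nu$ dominates the centered translate of every $\mu\in\PP(B)$ in convex order, then $\nu$ is not supported in any ball of radius less than $R_d$.
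\end{thm}
\begin{proof}
For $d=1$ the centered translate of $\mu$ lives on $[-2,2]$, so it is dominated by $\frac12(\delta_{-2}+\delta_2)$. Let $d\geq2$. By weak approximation we may assume that $\mu$ has finite support. Let $X\sim\mu$, $m=\EE[X]$ and $f:\RR^d\to\RR$ be convex. Choose $G\in\partial f(X-m)$ as a function of $X$. Write $\law(G)=\sum_{l=1}^nw_l\delta_{u_l}$ with distinct $u_l$ and $w_l>0$.

We transport $\sigma$ to $\law(G)$ by the usual semi-discrete construction. For $t\in\RR^n$ let
\begin{gather*}
\psi_t(x)\coloneqq\max_l(u_l\cdot x+t_l),\qquad\Psi(t)\coloneqq\int\psi_t\,\dd\sigma-\sum_lw_lt_l .
\end{gather*}
The function $\Psi$ is unchanged when the same constant is added to all $t_l$, and $\Psi(t)\geq\sum_lw_l(\max t-t_l)-\max_l|u_l|$. Hence it has a minimizer $t$. Since hyperplanes are $\sigma$-null, $\partial_l\Psi(t)=\sigma(\nabla\psi_t=u_l)-w_l$, and this vanishes. We can thus couple $X$ with $\Theta\sim\sigma$ so that $G=\nabla\psi_t(\Theta)$. By Lemma \ref{vectorlma} and $|X|\leq1$,
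\begin{align*}
\EE f(R_d\Theta)-\EE f(X-m)&\geq R_d\,\EE[G\cdot\Theta]-\EE[G\cdot(X-m)]\\
&\geq\EE\big|G-\EE[G]\big|-\EE\big[(G-\EE[G])\cdot X\big]\geq0 .
\end{align*}
This proves the first claim.

Let $\nu$ be as in the second claim and supported in $x_0+\rho B$. It is centered, and comparison with $\frac12(\delta_e+\delta_{-e})$ gives $\int|e\cdot z|\,\dd\nu(z)\geq1$ for each unit vector $e$. Averaging over $e$ yields
\begin{gather*}
\frac1{\kappa_d}\leq\int|z|\,\dd\nu\leq\Big(\int|z|^2\,\dd\nu\Big)^{1/2}\leq\Big(\int|z-x_0|^2\,\dd\nu\Big)^{1/2}\leq\rho .
\end{gather*}
The centered translate of $(1-\varepsilon)\delta_{-e}+\varepsilon\delta_e$ has an atom at $2(1-\varepsilon)e$, which must lie in $x_0+\rho B$. As $e$ and $\varepsilon\in(0,1)$ are arbitrary, also $\rho\geq2$.
\end{proof}

The sphere in Theorem \ref{spherethm} moves with the mean. A projective change of variables lets us keep it centered at the origin, with the same radius. This change of variables corresponds to local filtering in steering theory, see for example \cite{BHQB}.

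\begin{prop}\label{boostprop}
Let $d\geq1$ and $m\in B$. There is a probability measure $\nu_m$ on $\partial(R_dB)$ such that $\mu\cx\nu_m$ for every $\mu\in\PP(B)$ with $\EE[\mu]=m$.
\end{prop}
\begin{proof}
Put $\tau=1/R_d\leq\frac12$. After a rotation and a dilation, we need a measure on $\partial B$ that dominates every $\mu\in\PP(\tau B)$ with mean $se_1$, where $s=\tau|m|$. Write $y=(y_1,y')\in\RR\times\RR^{d-1}$ and define
\begin{gather*}
\Phi_s(y)\coloneqq\frac{\big(y_1+s,\sqrt{1-s^2}\,y'\big)}{1+sy_1},\qquad\text{so that}\quad1-|\Phi_s(y)|^2=\frac{(1-s^2)(1-|y|^2)}{(1+sy_1)^2}.
\end{gather*}
The map $\Phi_s$ preserves $B$ and $\partial B$, and its inverse is $\Phi_{-s}$. If $x=\Phi_s(y)$, then
\begin{gather}\label{cocycle}
(1-sx_1)(1+sy_1)=1-s^2 .
\end{gather}
Because $\EE[\mu]=se_1$, the measure
\begin{gather*}
\tilde\mu\coloneqq(\Phi_{-s})_\#\Big(\frac{1-sx_1}{1-s^2}\,\mu\Big)
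\end{gather*}
has mass one and mean zero. On its support $|\Phi_s(y)|\leq\tau$. Completing the square, with $t=s(1-\tau^2)/(1-\tau^2s^2)$, this inequality becomes
\begin{gather*}
(1-\tau^2s^2)(y_1+t)^2+(1-s^2)|y'|^2\leq\frac{\tau^2(1-s^2)^2}{1-\tau^2s^2}.
\end{gather*}
Since $1-\tau^2s^2\geq1-s^2$, it implies $|y+te_1|\leq\tau$. So $\tilde\mu$ is centered and lives in a translate of $\tau B$. Theorem \ref{spherethm} gives $\tilde\mu\cx\sigma$.

For convex $f$, the function $\tilde f(y)\coloneqq(1+sy_1)f(\Phi_s(y))$ is the perspective of $f$ composed with an affine map. It is therefore convex on the half-space $\{1+sy_1>0\}\supset B$. By \eqref{cocycle}, Strassen's theorem and Jensen's inequality,
\begin{gather*}
\int f\,\dd\mu=\int\tilde f\,\dd\tilde\mu\leq\int\tilde f\,\dd\sigma=\int f\,\dd\nu,\qquad\nu\coloneqq(\Phi_s)_\#\big((1+sy_1)\sigma\big).
\end{gather*}
Here $\nu$ is a probability measure on $\partial B$ that does not depend on $\mu$.
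\end{proof}

For few measures it is better to reweight the independent sum from \cite[Sec 2.1]{Krannich}. A quadratic weight of this kind appears for pairs of quantum measurements in \cite{DFK}.

\begin{lma}\label{sqrtlma}
Let $n\geq1$ and let $\alpha_1,\dots,\alpha_n\in\PP(B)$ be centered. Then there is $\nu\in\PP(\sqrt nB)$ with $\alpha_i\cx\nu$ for all $i$.
\end{lma}
\begin{proof}
On $B^n$ let $P=\alpha_1\otimes\dots\otimes\alpha_n$, $S=x_1+\dots+x_n$ and
\begin{gather*}
w\coloneqq1+\frac1n\sum_{i<j}x_i\cdot x_j=1+\frac{|S|^2-\sum_i|x_i|^2}{2n}\geq\frac12+\frac{|S|^2}{2n}\geq\frac{|S|}{\sqrt n}.
\end{gather*}
We have $\EE_P[w|x_i]=1$ and $\EE_P[S|x_i]=x_i$. Hence $Q=wP$ is a probability measure with marginals $\alpha_i$, and $Z=S/w$ satisfies $\EE_Q[Z|x_i]=x_i$ and $|Z|\leq\sqrt n$. Take for $\nu$ the law of $Z$ under $Q$.
\end{proof}

\section{The critical radius}
\begin{thm}\label{exactthm}
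Let $p\in(1,\infty)$ and $1\leq r<\infty$. Consider one of the following classes of problems with $M=N$ and arbitrary weights:
\begin{enumerate}
\item[(A)] $d\geq3$ is fixed, $N$ is arbitrary, and $\mu_1,\dots,\mu_N\in\PP(B)$ have equal means. Put $R=R_d$.
\item[(B)] $2\leq N\leq d$ are fixed, and $\mu_1,\dots,\mu_N\in\PP(B)$ are centered. Put $R=\sqrt N$.
\end{enumerate}
Then $\wC_r=\wMM_r$ holds throughout the class if and only if $r\geq R$. Moreover, the supremum of $\wC_r$ over the class is $(1-r/R)_+^p$.
\end{thm}
\begin{proof}
By Proposition \ref{rigidprop} it suffices to compute the supremum. Proposition \ref{boostprop} in case (A), and Lemma \ref{sqrtlma} in case (B), give a common upper bound in $\PP(RB)$. Thus there are $Z$ and $X_i\sim\mu_i$ with $|Z|\leq R$ and $\EE[Z|X_i]=X_i$. Testing \eqref{wC} with the law of $\min\{1,r/R\}Z$ gives $\wC_r\leq(1-r/R)_+^p$.

For the reverse inequality we use Lemma \ref{twopointlma}. In case (B), orthonormal $v_i$ and equal weights give $\beta=1/\sqrt N$. In case (A), choose $\sum_i\lambda_i\delta_{v_i}$ within $W_1$-distance $\varepsilon$ of $\sigma$. For $z\in B$ the function $v\mapsto|v\cdot z|$ is $1$-Lipschitz, so $\beta\leq\kappa_d+\varepsilon=1/R_d+\varepsilon$. Now let $\varepsilon\to0$.
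\end{proof}

Allowing different means increases the radius in case (A) by at most one.

\begin{prop}\label{meansprop}
Let $p\in(1,\infty)$, $d\geq1$, $M=N$ and $\mu_1,\dots,\mu_N\in\PP(B)$. If $r\geq1+\min\{R_d,2\sqrt N\}$, then $\wC_\infty=\wC_r=\wMM_r$. If $r\geq1+R_d$, then $\sigma_{\bar m,R_d}$ with $\bar m=\bar T(m_1,\dots,m_N)$ is a weak centroid on $rB$.
\end{prop}
\begin{proof}
The centered translates of the $\mu_i$ live in $2B$. By Theorem \ref{spherethm} and Lemma \ref{sqrtlma}, they are all dominated by the law of a random vector $V$ with $|V|\leq\min\{R_d,2\sqrt N\}$. The variables $Y_i=m_i+V$ are admissible in \eqref{wMM} and have cost $\bar c(m_1,\dots,m_N)=\wC_\infty$. Lemma \ref{comparelma} gives the first claim. For the second, take $V\sim\sigma_{0,R_d}$. By \eqref{chain}, the law of $\bar T(Y)=\bar m+V$ minimizes \eqref{wC}.
\end{proof}

For $M<N$ we have no explicit centroid. Instead we bound all centroids a priori.

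\begin{lma}\label{apriorilma}
For every $p\in(1,\infty)$ there is $K_p\geq1$ with the following property. Let $d\geq1$, $1\leq M<N$, $k=\min\{M,d\}$, $\mu_1,\dots,\mu_N\in\PP(B)$ and $K_p\sqrt k\leq r<\infty$. Then, for any weights, every optimal configuration in $rB$ satisfies almost surely
\begin{gather*}
|Z|\leq K_p\sqrt k\qquad\text{and}\qquad|A_i|\leq K_p\quad(i\leq M).
\end{gather*}
\end{lma}
We postpone the proof to the appendix and describe its mechanism here.

\begin{rmk}
Only the last $N-M$ terms of \eqref{wC} penalize a widely spread $\nu$. Their total weight $\Lambda$ can be arbitrarily small, so a direct comparison of costs gives no uniform bound. Duality provides convex functions $f_i$ whose sum lies below a function $g$ of size about $\Lambda|y|^p$ and touches it on the support of the centroid. At a distant contact point $z$, the supporting affine function of $\sum_if_i$ must be negative of order $\Lambda|z|^p$ near the origin. On the other hand, each $f_i$ has a bounded contact point with its own supporting function. Applying Section 3 to $M$ measures built from these points bounds the same value from below by $-C\Lambda k^{p/2}$. The factor $\Lambda$ then cancels.
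\end{rmk}

\begin{thm}\label{generalthm}
For every $p\in(1,\infty)$ there is $C_p<\infty$ such that the following holds for all $d\geq1$, $N\geq2$ and $1\leq M\leq N$, with $k=\min\{M,d\}$.
\begin{enumerate}
\item If $r\geq C_p\sqrt k$, then $\wC_\infty=\wC_r=\wMM_r$ for all $\mu_1,\dots,\mu_N\in\PP(B)$ and all weights.
\item If $1\leq r<\sqrt k$, then there are centered $\mu_1,\dots,\mu_N\in\PP(B)$ and weights with $\wC_\infty<\wC_r<\wMM_r$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Take $C_p=2K_p+1\geq3$. For $M=N$ we apply Proposition \ref{meansprop}, since $1+\min\{R_d,2\sqrt N\}\leq3\sqrt k$. Let $M<N$. By Lemma \ref{apriorilma}, the value $\wC_r$ is the same for all $r\geq K_p\sqrt k$, so it equals $\wC_\infty$. The lemma also gives $|Z+X_i-A_i|\leq C_p\sqrt k\leq r$, and Lemma \ref{comparelma} yields $\wC_r=\wMM_r$.

(2) Here $k\geq2$. First consider the one-sided problem for the $k$ measures $\mu_i=\frac12(\delta_{e_i}+\delta_{-e_i})$ with equal weights, and mark its values by a prime. Lemma \ref{sqrtlma}, Lemma \ref{twopointlma}, Lemma \ref{comparelma} and Proposition \ref{rigidprop} give
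\begin{gather*}
0=\wC'_{\sqrt k}<\wC_r'<\wMM_r' .
\end{gather*}
This settles the case $N=k$. If $N>k$, multiply these weights by $1-\varepsilon$ and add $\mu_{k+1}=\dots=\mu_N=\delta_0$ with total weight $\varepsilon$. On a ball of radius at most $\sqrt k$, the added terms contribute between $0$ and $\varepsilon(2\sqrt k)^p$ to either problem. Hence $\wC_{\sqrt k}$, $\wC_r$ and $\wMM_r$ tend to the three values above as $\varepsilon\to0$. Since $\wC_\infty\leq\wC_{\sqrt k}$, any sufficiently small $\varepsilon$ will do.
\end{proof}

\begin{rmk}
Part (1) restores \eqref{identity} on every compact convex $\Omega\supset rB$ with $r=C_p\sqrt k$. Indeed, \eqref{chain} holds on any such domain, and so $\wC_\infty\leq\wC_\Omega\leq\wMM_\Omega\leq\wMM_r=\wC_\infty$. On these domains the dual of \eqref{wMM} found in \cite[Thm 3.3]{Krannich} therefore computes the value of the weak centroid problem.
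\end{rmk}

\section{Appendix}
\subsection{Monotonicity of the gradient of the cost}
\begin{lma}\label{monolma}
Let $p\in(1,\infty)$ and $q=\max\{p-1,\frac1{p-1}\}$. Then, for all $w,w'\in\RR^d$,
\begin{gather*}
|\nabla h(w)-\nabla h(w')|\,|w-w'|\leq q\,\big(\nabla h(w)-\nabla h(w')\big)\cdot(w-w').
\end{gather*}
\end{lma}
\begin{proof}
Let $v=w-w'\neq0$. Then $\nabla h(w)-\nabla h(w')=Hv$ with $H=\int_0^1D^2h(w'+tv)\,\dd t$, and the integral converges because $p-2>-1$. The eigenvalues of $D^2h(y)$ belong to $\{p|y|^{p-2},p(p-1)|y|^{p-2}\}$. So those of $H$ lie in $[s,qs]$ for some $s>0$, and $|Hv|\,|v|\leq qs|v|^2\leq q\,Hv\cdot v$.
\end{proof}

\subsection{Proof of Lemma \ref{apriorilma}}
We use classical multi-marginal duality in the following form.

\begin{thm}[{\cite{Kellerer}, see also \cite{Pass}}]\label{dualthm}
Let $\rho_1,\dots,\rho_N$ be probability measures on compact sets $D_1,\dots,D_N\subset\RR^d$, and let $c$ be continuous on $\prod_iD_i$. Then there are $\varphi_i\in C(D_i)$ with $\sum_i\varphi_i(x_i)\leq c(x_1,\dots,x_N)$ such that $\sum_i\int\varphi_i\,\dd\rho_i$ equals the minimum of $\int c\,\dd\gamma$ over all couplings $\gamma$ of $\rho_1,\dots,\rho_N$.
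\end{thm}

\begin{proof}[Proof of Lemma \ref{apriorilma}]
Fix an optimal configuration in $rB$ and put
\begin{gather*}
m\coloneqq\EE[Z],\qquad\Lambda\coloneqq\sum_{j>M}\lambda_j>0,\qquad L\coloneqq2+2q,\qquad b\coloneqq L+2,
\end{gather*}
with $q$ from Lemma \ref{monolma}. We assume $r\geq(5L+1)\sqrt k$. The index $i$ runs over $1,\dots,M$ and $j$ over $M+1,\dots,N$. We abbreviate $\xi_i(X_i)$ to $\xi_i$. There are five steps.

\smallskip\noindent(1) \textit{Potentials:}
Let $D_i$ and $D_j\subset B$ be the supports of $\law(\xi_i)$ and $\law(U_j)$, which are compact. For $v=(v_i)_i$ and $u=(u_j)_j$ define
\begin{gather*}
Q(z,v,u)\coloneqq\sum_j\lambda_jh(z-u_j)-\sum_iv_i\cdot z,\qquad c(v,u)\coloneqq\min_{z\in rB}Q(z,v,u).
\end{gather*}
The minimizer is unique by strict convexity, and it depends continuously on $(v,u)$. Let $(\tilde\xi,\tilde U)$ be any coupling of the laws of the $\xi_i$ and $U_j$. By gluing we find $\tilde X_i\sim\mu_i$ with $\xi_i(\tilde X_i)=\tilde\xi_i$. Let $\tilde Z$ be the minimizer in $c(\tilde\xi,\tilde U)$. Lemma \ref{firstorderlma} then gives $\EE\,Q(Z,\xi,U)\leq\EE\,c(\tilde\xi,\tilde U)$. By Theorem \ref{dualthm} there are continuous functions with
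\begin{gather}\label{potineq}
\sum_i\varphi_i(v_i)+\sum_j\varphi_j(u_j)\leq Q(z,v,u)\qquad(z\in rB,\ v_i\in D_i,\ u_j\in D_j),
\end{gather}
and equality holds almost surely at $(Z,\xi,U)$. Moving constants into $\varphi_1$, we arrange that $\max\varphi_j=0$ for each $j$. Define on $\RR^d$
\begin{gather*}
f_i(y)\coloneqq\max_{v\in D_i}\big(v\cdot y+\varphi_i(v)\big),\qquad g(y)\coloneqq\sum_j\min_{u\in D_j}\big(\lambda_jh(y-u)-\varphi_j(u)\big),
\end{gather*}
and the random affine functions $\ell_i(y)\coloneqq\xi_i\cdot y+\varphi_i(\xi_i)$. The $f_i$ are convex and $\ell_i\leq f_i$. By \eqref{potineq},
\begin{gather}\label{Fleqg}
\sum_if_i\leq g\quad\text{on }rB .
\end{gather}
The equality case of \eqref{potineq} gives $\sum_i\ell_i(Z)\geq g(Z)$. Hence, almost surely,
\begin{gather}\label{contactZ}
\ell_i(Z)=f_i(Z),\qquad\sum_i\ell_i(Z)=g(Z).
\end{gather}
Since $\ell_i$ is determined by $X_i$, we have $\ell_i(A_i)=\EE[f_i(Z)|X_i]\geq f_i(A_i)$. Therefore
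\begin{gather}\label{contactA}
\ell_i(A_i)=f_i(A_i)\quad\text{almost surely},\qquad\sum_i\EE f_i(A_i)=\EE\,g(Z)\geq0,
\end{gather}
where $g\geq0$ follows from $\varphi_j\leq0$.

\smallskip\noindent(2) \textit{Bounds for the conditional means:}
By \eqref{contactA}, $\xi_i\in\partial f_i(A_i)$ almost surely. Take two values $(x,a)$ and $(x',a')$ of $(X_i,A_i)$ at which this holds, and put $w=x-a$ and $w'=x'-a'$. Monotonicity of $\partial f_i$ gives $(\nabla h(w)-\nabla h(w'))\cdot(a-a')\geq0$. As $|x-x'|\leq2$, this implies
\begin{gather*}
\big(\nabla h(w)-\nabla h(w')\big)\cdot(w-w')\leq2\,|\nabla h(w)-\nabla h(w')| .
\end{gather*}
Lemma \ref{monolma} yields $|w-w'|\leq2q$, and so $|a-a'|\leq L$. Since $\EE[A_i]=m$, we conclude that $|A_i-m|\leq L$ almost surely.

\smallskip\noindent(3) \textit{Bounds for the mean and for $g$:}
Apply \eqref{firstorder} with $\tilde Z=(1-s)Z$, $\tilde X_i=X_i$ and $\tilde U_j=U_j$, and differentiate at $s=0$. This gives
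\begin{gather*}
\sum_j\lambda_j\EE[\nabla h(Z-U_j)\cdot Z]\leq\sum_i\EE[\xi_i\cdot Z]=\sum_i\EE[\xi_i\cdot A_i].
\end{gather*}
Suppose that $|m|>L+1$. Then $|A_i|>1\geq|X_i|$, so $(X_i-A_i)\cdot A_i<0$ and the right-hand side is negative. Thus $\EE[\nabla h(Z-U_j)\cdot Z]<0$ for some $j$. Writing $Z=(Z-U_j)+U_j$ and using $|U_j|\leq1$, we get $\EE|Z-U_j|^p<\EE|Z-U_j|^{p-1}$. By H\"older's inequality $\|Z-U_j\|_{L^p}<1$, so $|m|<2$, a contradiction.

Hence $|m|\leq L+1$ and $|A_i|\leq2L+1$. Also $|u-m|\leq b$ for all $u\in B$. Together with $\max\varphi_j=0$ this gives
\begin{gather}\label{growth}
\Lambda\,(|y-m|-b)_+^p\leq g(y)\leq\Lambda\,(|y-m|+b)^p\qquad(y\in\RR^d).
\end{gather}

\smallskip\noindent(4) \textit{Lower bound for the supporting functions:}
Put $V_i\coloneqq A_i-m$. Fix an outcome at which the almost sure statements above hold. Let $z$, $v_i$ and $\ell_i$ now denote the values of $Z$, $V_i$ and $\ell_i$ at this outcome, and let $\ell\coloneqq\sum_i\ell_i$. We have
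\begin{align*}
-\ell_i(m)&\leq f_i(m+2v_i)-2f_i(m+v_i),\\
-2f_i(m+v_i)&\leq f_i(m-2v_i)-3f_i(m),\\
-3f_i(m)&\leq3\,\EE f_i(m+2V_i)-6\,\EE f_i(A_i).
\end{align*}
The first line holds because $\ell_i$ is an affine minorant of $f_i$ that touches it at $m+v_i$. The other two follow from convexity of $f_i$. Adding the three lines gives
\begin{gather*}
-\ell_i(m)\leq5\int f_i\,\dd\alpha_i-6\,\EE f_i(A_i),\\
\alpha_i\coloneqq\tfrac15\big(\delta_{m+2v_i}+\delta_{m-2v_i}+3\law(m+2V_i)\big).
\end{gather*}
The $M$ probability measures $\alpha_i$ have mean $m$ and are supported in $m+2LB$. Since $\min\{\sqrt M,R_d\}\leq2\sqrt k$, Theorem \ref{spherethm} and Lemma \ref{sqrtlma} provide a common upper bound $\eta$ supported in $m+4L\sqrt kB\subset rB$. We sum over $i$ and use \eqref{contactA}, \eqref{Fleqg} and \eqref{growth} in turn:
\begin{gather}\label{lowerell}
-\ell(m)\leq5\int\sum_if_i\,\dd\eta\leq5\int g\,\dd\eta\leq5\Lambda\big(4L\sqrt k+b\big)^p .
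\end{gather}

\smallskip\noindent(5) \textit{Conclusion:}
Let $t=|z-m|$. The midpoint $y$ of $z$ and $m$ lies in $rB$. By \eqref{contactZ} and \eqref{Fleqg},
\begin{gather*}
g(z)+\ell(m)=2\ell(y)\leq2g(y).
\end{gather*}
Inserting \eqref{growth} and \eqref{lowerell} and dividing by $\Lambda$, we arrive at
\begin{gather*}
(t-b)_+^p-2\big(t/2+b\big)^p\leq5\big(4L\sqrt k+b\big)^p .
\end{gather*}
The left-hand side is at least $\frac12(1-2^{1-p})t^p$ once $t$ exceeds a number depending only on $p$. Hence $t\leq C\sqrt k$ with $C$ depending only on $p$, and $|z|\leq(C+L+1)\sqrt k$. The lemma follows with $K_p=C+5L+1$.
\end{proof}

\end{document}
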